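# Coupled decompositions with several resources: cost-independent convergence and finite sets of bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

The coupled-decompositions method of Morell, López Vicario and Seco-Granados shares one resource by alternating between prices and quotas. Its convergence rate admits a bound that does not involve the cost functions. We ask when any method based on prices and quotas can keep this property with $m$ resources. We consider $J$ participants with finite, strictly convex, superlinear costs and $m$ equality constraints. The price sensitivities of their demands lie in a given closed convex cone $\mathcal K$ with non-empty interior, and the allocation error is measured against the initial excess demand.

Suppose that $\mathcal K$ is contained in a cone generated by finitely many matrices $aa^T$. Then $O(\log\log J+\log(1/\varepsilon))$ rounds give relative error $\varepsilon$, with a constant that depends only on $\mathcal K$. For every other cone, no fixed number of rounds guarantees any finite relative error, even with two participants and randomization. For integer vectors $a$, a second method needs a number of rounds polynomial in $m$, $J$, their bit length and $\log(1/\varepsilon)$.

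## 1 Introduction

A controller can coordinate the users of shared resources in two ways. It can announce prices and collect demands, or it can impose quotas and collect marginal prices. The coupled-decompositions method (CDM) [1] does both in each iteration, for a single resource, and needs no step-size.

The CDM has a stronger property that is not stated in [1]. With $J$ participants, each iteration multiplies the allocation error by at most $1-1/J$, whatever their costs (Section 2.2). The usual guarantees for the distance to the optimum deteriorate with the condition number of the costs. This leads to our question: *with several resources, for which classes of costs can prices and quotas deliver a rate that is independent of the costs?*

We describe a class by the ways in which demand may react to prices. A cost-independent rate turns out to exist exactly when all these reactions can be assembled from a fixed finite list of bundles. The best earlier guarantees of this kind that we know concern sums of univariate costs [2,3]. Here the cost of a participant need not separate in any coordinates.

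The contributions are: (i) a method for finite lists of bundles that has the four blocks of the CDM and halves an error bound at every iteration, (ii) a polynomial round bound for integer bundles, (iii) a converse to the known boundedness theorems for weighted least squares, and (iv) a lower bound for all methods that use prices and quotas, which completes the classification.

Section 2 gives the model, the earlier work and the main theorem. Section 3 presents the method and proves its convergence. Section 4 contains the round bounds and the converse, Section 5 treats examples, and Section 6 lists what remains open. The propositions are proved in the Appendix.

## 2 Problem formulation and existing solutions

### 2.1 Problem formulation

For $J\ge2$ and $C\in\mathbb R^m$, the problem is

$$\min_{y_1,\dots,y_J\in\mathbb R^m}\ \sum_{j=1}^J p_j(y_j)\qquad\text{s.t.}\quad\sum_{j=1}^J y_j=C. \tag{1}$$

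Each $p_j:\mathbb R^m\to\mathbb R$ is strictly convex and superlinear, i.e., $p_j(y)/|y|\to\infty$, where $|\cdot|$ is the Euclidean norm. Participant $j$ can solve two subproblems.

- The *dual subproblem* takes a price $\mu$ and returns the demand $y_j(\mu)=\arg\min_y\{p_j(y)+\mu\cdot y\}$.
- The *primal subproblem* takes a quota $q$ and returns some price $\lambda\in-\partial p_j(q)$, so that $y_j(\lambda)=q$.

In one *round*, the controller sends each participant one price or one quota and receives the answers. Different participants may get different messages. We count rounds and do not charge for the controller's computations.

Demands are continuous, and a set of prices with bounded demands is bounded. Problem (1) has a unique solution $y^*$, and there is a price $\mu^*$ with $y_j(\mu^*)=y_j^*$ for all $j$. The excess demand, its initial size and the allocation error are

$$z(\mu)=\sum_jy_j(\mu)-C,\qquad Z_0=|z(0)|,\qquad \operatorname{err}(y)=\sum_j|y_j-y_j^*|.$$

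We assume $Z_0>0$, since otherwise $y(0)$ is optimal.

Let $\mathcal K$ be a closed convex cone of positive semidefinite $m\times m$ matrices, known to the controller. The problem has *type* $\mathcal K$ if

$$y_j(\mu)-y_j(\lambda)\in\{S(\lambda-\mu):S\in\mathcal K\}\qquad\text{for all }j,\mu,\lambda. \tag{2}$$

For continuously differentiable demands, (2) follows by integration when all the *sensitivities* $-\nabla y_j(\mu)$ lie in $\mathcal K$. For smooth strongly convex costs, the sensitivities are the inverse Hessians.

We call $\mathcal K$ a *finite type* if there is a finite set $\mathcal D$ of non-zero vectors, the *bundles*, such that

$$\mathcal K\subseteq\mathcal K_{\mathcal D}=\Big\{\sum_{a\in\mathcal D}t_a\,aa^T:t_a\ge0\Big\}.$$

We always take $\mathcal D=-\mathcal D$. This notion is a continuous counterpart of the demand types of Baldwin and Klemperer [4].

### 2.2 One resource: the CDM

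For $m=1$, the CDM applied to (1) sends the quotas $y_j(\mu)-z(\mu)/J$. It then adopts the returned price that is nearest to $\mu$.

Suppose $z(\mu)>0$. All returned prices exceed $\mu$, and the smallest is adopted. Every demand therefore falls by between $0$ and $z(\mu)/J$, and one falls by exactly $z(\mu)/J$. The new excess demand lies in $[0,(1-1/J)z(\mu)]$. The case $z(\mu)<0$ is symmetric. All the differences $y_j(\mu)-y_j^*$ have the same sign, so $\operatorname{err}(y(\mu))=|z(\mu)|$ and the error contracts at the same rate.

### 2.3 Techniques for several resources

Price updates apply to any number of resources [5], but even the optimal linear rates of first-order methods depend on the conditioning of the costs [6]. Cutting-plane methods [7] reduce the objective gap at a cost-independent rate. Turning that gap into an allocation error costs a term in the logarithm of the condition number.

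Hochbaum and Shanthikumar [2] removed this dependence for sums of univariate convex functions under integer linear constraints, given access to each summand. Hochbaum [3] obtained upper and lower bounds for separable allocation problems. Their proximity and scaling arguments rely on separability.

In linear algebra, Stewart [8] and Todd [9] showed that weighted least-squares operators are bounded uniformly over positive diagonal weights. Forsgren [10] extended this to diagonally dominant weights, and Forsgren and Sporre [11] to non-negative combinations of finitely many semidefinite matrices. The implication (i)$\Rightarrow$(ii) below is essentially theirs. We know of no earlier converse.

### 2.4 Main result

**Theorem 1.** *Let $\mathcal K$ be a closed convex cone of positive semidefinite matrices with non-empty interior in the space of symmetric matrices. The following are equivalent.*

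*(i) $\mathcal K$ is a finite type.*

*(ii) There is $\chi<\infty$ such that*

$$|Sv|\le\chi\,|(S+S')v|\qquad\text{for all }S,S'\in\mathcal K,\ v\in\mathbb R^m. \tag{3}$$

*(iii) There are a constant $K=K(\mathcal K)$ and a deterministic method that, for every problem of type $\mathcal K$ and every $\varepsilon\in(0,1/2]$, finds a price $\mu$ with $|z(\mu)|\le\operatorname{err}(y(\mu))\le\varepsilon Z_0$ within $K(\log_2\log_2J+\log_2(1/\varepsilon))$ rounds.*

*(iv) There are $n,A<\infty$ and a randomized method that, on every two-participant problem of type $\mathcal K$, outputs after $n$ rounds an allocation with error at most $AZ_0$, with probability at least $1/2$.*

*For every such cone, $\Omega(\log(1/\varepsilon))$ rounds are necessary for error $\varepsilon Z_0$.*

Clearly (iii) implies (iv). We prove (i)$\Rightarrow$(iii) in Sections 3 and 4.1, (ii)$\Rightarrow$(i) in Section 4.3, and the remaining claims in Section 4.4.

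## 3 A coupled method for finite types

Fix a non-empty set of bundles with $\mathcal K\subseteq\mathcal K_{\mathcal D}$, and define

$$\Gamma(v)=\operatorname{cone}\{a\in\mathcal D:a\cdot v>0\},$$

where the cone of the empty set is $\{0\}$. By (2),

$$y_j(\mu)-y_j(\lambda)\in\Gamma(\lambda-\mu). \tag{4}$$

Only finitely many cones $\Gamma(v)$ occur. This supplies the constants of the method.

**Proposition 1.** *There are $c\in(0,1]$ and a finite non-empty set $\mathcal W\subset\mathbb R^m$, depending only on $\mathcal D$, such that for every $k$:*

*(a) if $d_1,\dots,d_k\in\Gamma(v)$, then $|\sum_id_i|\ge c\sum_i|d_i|$;*

*(b) if a unit vector is at distance less than $c$ from each of $\Gamma(v_1),\dots,\Gamma(v_k)$, then some $w\in\mathcal W$ satisfies $w\cdot v_i>0$ for all $i$.*

*Proof.* Deferred to the Appendix. $\square$

Applying (a) to (4) with $\lambda=\mu^*$ gives

$$c\operatorname{err}(y(\mu))\le|z(\mu)|\le\operatorname{err}(y(\mu)). \tag{5}$$

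### 3.1 Description of the method

Put $\eta=c^3/(16|\mathcal W|)$. Fix an element $w_0\in\mathcal W$ and a finite set $\mathcal N$ that comes within $\eta$ of every point of the ball $\{|u|\le2\}$. The controller keeps centers $x_j$ and radii $r_j>0$ such that

$$|y_j^*-x_j|\le r_j\qquad\text{for all }j. \tag{6}$$

We write $R=\sum_jr_j$.

#### 3.1.1 Step 1: choice of quotas

Participant $j$ is assigned the quotas $q=x_j+r_ju$ for $u\in\mathcal N$.

#### 3.1.2 Step 2: primal subproblems

The participant returns a price $\lambda_{j,q}$ for each quota. We call a point $\hat y_j$ *compatible* with a price $\mu$ if

$$|\hat y_j-x_j|\le r_j\quad\text{and}\quad\hat y_j-q\in\Gamma(\lambda_{j,q}-\mu)\ \text{ for all these quotas }q.$$

#### 3.1.3 Step 3: dual projection

Let $\Omega$ be the closure of the set of prices that have compatible points $\hat y_1,\dots,\hat y_J$ with $\sum_j\hat y_j=C$. The answers of Step 2 determine this set. For each $w\in\mathcal W$, the controller chooses a minimizer $\mu_w$ of $w\cdot\mu$ over $\Omega$.

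#### 3.1.4 Step 4: dual subproblems

Each price $\mu_w$ is sent to all participants. The new centers and radii are

$$x_j'=y_j(\mu_{w_0}),\qquad r_j'=\frac{\delta_j}{c}+\frac{r_j}{4},\qquad\text{where }\ \delta_j=\max_{w\in\mathcal W}|y_j(\mu_w)-x_j'|.$$

### 3.2 The method in algorithmic form

1. Send the price $0$, and set $x_j=y_j(0)$ and $r_j=Z_0/c$. Then (6) holds by (5).
2. Reduce the radii by the start-up stage of Section 4.1.
3. Repeat Steps 1–4 until $R\le\varepsilon Z_0$.
4. Return the price that produced the current centers.

One pass through Steps 1–4 takes $|\mathcal N|+|\mathcal W|$ rounds.

### 3.3 Resource–price interpretation

By (4), a participant moves only toward bundles that have become cheaper. The method uses these signs and never the size of a price change, which is why curvature plays no role. The quotas let the controller surround the clearing price with the prices $\mu_w$. The demands at those prices then show how finely each participant must be examined next.

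### 3.4 Proof of the method

The first ingredient says that the quotas determine demand accurately, even at prices that were never announced.

**Proposition 2.** *For any center $x_j$ and radius $r_j>0$, a point $\hat y_j$ compatible with $\mu$ satisfies $|y_j(\mu)-\hat y_j|\le2\eta r_j/c$.*

The second says that surrounding the optimal price also confines the optimal allocation.

**Proposition 3.** *Let prices $\mu_w$ satisfy $w\cdot\mu_w\le w\cdot\mu^*$ for all $w\in\mathcal W$. If $|y_j(\mu_w)-x|\le\delta$ for all $w$, then $|y_j^*-x|\le\delta/c$.*

*Proofs.* Deferred to the Appendix. $\square$

Assume (6). By (4), each $y_j^*$ is compatible with $\mu^*$, so $\mu^*\in\Omega$. Proposition 2 and continuity give $|z(\mu)|\le2\eta R/c$ on $\Omega$. Hence, by (5),

$$\operatorname{err}(y(\mu))\le2\eta R/c^2\qquad\text{for all }\mu\in\Omega.$$

In particular $\Omega$ is compact and the prices $\mu_w$ exist. They satisfy $w\cdot\mu_w\le w\cdot\mu^*$, so Proposition 3 shows that the update preserves (6). Moreover,

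$$\sum_j\delta_j\le\sum_{w\in\mathcal W}\big[\operatorname{err}(y(\mu_w))+\operatorname{err}(y(\mu_{w_0}))\big]\le\frac{4|\mathcal W|\eta R}{c^2}=\frac{cR}{4}.$$

Thus $\sum_jr_j'\le R/2$. Since $\operatorname{err}(x)\le R$, every iteration halves a certified bound on the error, for every $J$ and all costs of type $\mathcal K$.

## 4 Convergence rate analysis and stopping criterion

### 4.1 Dependence on the number of participants

Initially $R=JZ_0/c$, which would cost about $\log_2J$ extra iterations. A start-up stage removes the factor $J$ faster by taking square roots, as in parallel comparison algorithms [12].

Choose units so that $Z_0/c=1$, and keep the centers $x_j=y_j(0)$ fixed. By (5), the distances $d_j=|y_j^*-x_j|$ sum to at most 1. Given valid radii $r_j$, run Steps 1 and 2 with the radii $s_j=r_j/\sqrt R$ instead. Let $X(\mu)$ be the set of participants that then have no point compatible with $\mu$. If $j\in X(\mu^*)$, then $d_j>s_j$. Therefore $\mu^*$ belongs to

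$$\Omega'=\Big\{\mu:\sum_{j\in X(\mu)}r_j\le\sqrt R\Big\}.$$

Fix $w\in\mathcal W$. For each of the finitely many values $X$ taken on $\Omega'$, consider the set of reals $t$ such that $w\cdot\mu\le t$ for some $\mu$ with $X(\mu)=X$. These sets are upward closed, hence nested. The controller chooses a value $X_w$ whose set is largest. There is then a price $\mu_w$ with $X(\mu_w)=X_w$ and $w\cdot\mu_w\le w\cdot\mu^*$. The controller need not find it.

For $j\notin\bigcup_wX_w$, Proposition 2 gives $|y_j(\mu_w)-x_j|\le2s_j$ for all $w$. Proposition 3 then allows the new radius $2s_j/c$. The other participants keep their radii. The new sum of radii is at most $K_1\sqrt R$, where $K_1=|\mathcal W|+2/c$.

Each repetition thus replaces $R/K_1^2$ by at most its square root. After $\lceil\log_2\log_2J\rceil$ repetitions we have $R\le2K_1^2$. Another $\lceil\log_2(2K_1^2/(c\varepsilon))\rceil$ iterations of Steps 1–4 finish the task. This proves (i)$\Rightarrow$(iii).

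### 4.2 A polynomial bound for integer bundles

The constant $K$ obtained above is at least exponential in $m$. For integer bundles, a different method has polynomial dependence on $m$. It also depends polynomially on $J$, and it returns an allocation without a price.

**Theorem 2.** *Let $\mathcal D\subset\mathbb Z^m$, and let all minors of the matrix with columns $\mathcal D$ be at most $\Delta$ in absolute value. For problems of type $\mathcal K_{\mathcal D}$ and $\varepsilon\in(0,1/2]$, a deterministic method finds a feasible allocation with error at most $\varepsilon Z_0$ in*

$$O\big((mJ)^2\log(2m\Delta)+mJ\log(1/\varepsilon)\big)$$

*rounds. The implied constant is absolute.*

The method replaces the reported prices by a well-scaled vector that keeps the relevant signs. This is the idea of Frank and Tardos [13], applied here to each cut. We need the following elementary estimate.

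**Proposition 4.** *Let $G\subset\mathbb Z^N$ be a non-empty set of vectors of norm at most $M$, contained in an open half-space whose boundary passes through $0$. Then some unit vector $\nu\in\operatorname{span}G$ satisfies $\nu\cdot d\ge(2M)^{-N}|d|$ for all $d\in\operatorname{cone}G$.*

*Proof.* Deferred to the Appendix. $\square$

*Proof of Theorem 2.* Put $N=mJ$, $M=(m+1)\sqrt m\,\Delta^2$ and $\gamma=(2M)^{-N}$. Send quotas $q$ in the affine space $\mathcal A=\{y:\sum_jy_j=C\}$, and receive prices $\lambda_j$. The controller can form

$$G=\Big\{g\in\mathbb Z^N:\ \sum_jg_j=0,\ \ |g|\le M,\ \ \sum_j\lambda_j\cdot g_j>0\Big\}.$$

We claim that $y^*-q\in\operatorname{cone}G$. By (4), $y_j^*-q_j=\sum_at_{j,a}a$, where $t\ge0$ is supported on pairs with $a\cdot(\lambda_j-\mu^*)>0$. Feasibility gives $\sum_{j,a}t_{j,a}a=0$.

Decompose $t$ into extreme rays of the cone of non-negative solutions of this equation on that support. Each ray is supported on a minimal dependent set, which has at most $m+1$ elements. By Cramer's rule, the ray contains an integer vector $t'$ with entries at most $\Delta$. The vector with blocks $g_j=\sum_at'_{j,a}a$ has norm at most $M$ and blocks summing to zero. Also,

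$$\sum_j\lambda_j\cdot g_j=\sum_{j,a}t'_{j,a}\,a\cdot(\lambda_j-\mu^*)>0.$$

This proves the claim. If $G$ is empty, then $q=y^*$. Otherwise Proposition 4 gives a unit vector $\nu$ parallel to $\mathcal A$ such that $y=y^*$ satisfies

$$\nu\cdot(y-q)\ge\gamma|y-q|. \tag{7}$$

Proposition 4, applied to the generators of $\Gamma(v)$, also shows that (5) holds with $\gamma$ in place of $c$. So $y^*$ is within $R=Z_0/\gamma$ of the orthogonal projection $q^0$ of $y(0)$ onto $\mathcal A$.

Start from the ball in $\mathcal A$ of radius $2R$ about $q^0$. In each round, query the centroid $q$ of the current body and keep the part where $\nu\cdot(y-q)\ge0$. By Grünbaum's theorem [14], a half-space through the centroid of a convex body retains at most $1-1/e<2/3$ of its volume. After $n$ rounds, output any $\hat y\in\mathcal A$ within $R$ of $q^0$ that satisfies all the inequalities (7). The point $y^*$ is one such choice.

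Adding (7) for $\hat y$ and for $y^*$ shows that their midpoint has slack at least $\gamma|\hat y-y^*|/2$ in every cut. This number is at most $R$, so the ball of that radius about the midpoint lies in the final body. Comparing volumes gives

$$\operatorname{err}(\hat y)\le\sqrt J\,|\hat y-y^*|\le4\sqrt J\,\gamma^{-2}(2/3)^{n/N}Z_0,$$

and the round bound follows. $\square$

### 4.3 Stopping criterion

By (5), a small excess demand certifies a small allocation error when the type is finite. For two quadratic participants with sensitivities $S$ and $S'$, such a certificate amounts to (3) with $v=\mu^*-\mu$. The next result shows that only finite types admit one.

**Proposition 5.** *Every convex cone of positive semidefinite matrices that satisfies (3) is contained in $\mathcal K_{\mathcal D}$ for some finite set $\mathcal D$.*

*Proof.* Deferred to the Appendix. $\square$

This is the implication (ii)$\Rightarrow$(i).

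### 4.4 Lower bound

A failure of (3) is not by itself an obstacle, because quadratic costs can be learned exactly in $m+1$ rounds. We therefore hide a scalar search problem inside one participant.

For a smooth function $\psi$ supported in $(-1,1)$ with $|\psi'|\le1/25$, let $\Psi(t)=\int_{-1}^t\psi$. The *root* of $\psi$ is the solution of $t+\psi(t)=0$. A *query* is a pair $(b,x)$ with $b\in\{0\}\cup[3/2,3]$. Its answer is the unique $t$ with $t+b\psi(t)=x$, together with $\Psi$ and all its derivatives at $t$.

The next proposition uses nested perturbations, a standard device [7]; see [15] for a recent use in scalar root finding. Here they must resist both direct and inverse queries.

**Proposition 6.** *For each $\rho\in(0,1/25]$ there is $\sigma\in(0,1)$ with the following property. For every $n\ge1$ there is a random pair $\psi,\tilde\psi$ of such functions, with derivatives bounded by $\rho$ and roots $t^*,\tilde t^*$, such that:*

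*(a) $\psi(0)=\tilde\psi(0)$, $\ |t^*|,|\tilde t^*|\le1/4$, and $|t^*-\tilde t^*|\le\sigma^{16n}/4$;*

*(b) any method making $n$ queries in total to $\psi$ and $\tilde\psi$ estimates $t^*$ within $\sigma^{16n+3}$ with probability at most $1/4$, even if it is told $\tilde\psi$ after its last query.*

**Proposition 7.** *Let $\mathcal K$ be as in Theorem 1. There is $\xi=\xi(\mathcal K)\in(0,1)$ with the following property. Let $H=|Sv|/|(S+S')v|$, where $S,S'\in\mathcal K$ and $(S+S')v\ne0$. Every randomized method with $n\ge1$ rounds has error greater than $\xi^nHZ_0$, with probability at least $3/4$, on some two-participant problem of type $\mathcal K$.*

*The costs can be taken smooth and strongly convex. The bound persists if the subproblems also return their optimal values and all derivatives of those values.*

*Proofs.* Deferred to the Appendix. $\square$

If (iv) holds, Proposition 7 bounds every ratio $H$ by $A\xi^{-n}$. If $(S+S')v=0$, then $Sv=0$ by semidefiniteness. Hence (ii) holds. Taking $S'=0$ gives $H=1$ and the bound $\Omega(\log(1/\varepsilon))$. The proof of Theorem 1 is complete.

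## 5 Applications

### 5.1 Substitutable resources

Suppose that raising one price never lowers the demand for another resource and never raises the total demand. The sensitivities then have non-positive off-diagonal entries and non-negative row sums. With $e_i$ the coordinate vectors,

$$S=\sum_i\Big(\sum_kS_{ik}\Big)e_ie_i^T+\sum_{i<k}|S_{ik}|(e_i-e_k)(e_i-e_k)^T.$$

This is a finite type. Its bundles form a totally unimodular matrix, so $\Delta=1$. It is the sensitivity cone of smooth M$^\natural$-convex costs [16]. Theorem 2 gives $O((mJ)^2\log(2m)+mJ\log(1/\varepsilon))$ rounds, without separability or curvature bounds.

The condition on total demand cannot be dropped when $m\ge2$. Without it, the cone contains $(e_1-se_2)(e_1-se_2)^T$ for every $s>0$. A rank-one matrix in $\mathcal K_{\mathcal D}$ is a multiple of a generator, so this cone is not a finite type. Substitutability alone therefore does not allow a cost-independent rate.

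### 5.2 Routes and local constraints

Let the resources be links, and let each participant buy bounded flows with strictly convex univariate costs along routes $a\in\{0,1\}^m$. Its demand is $\sum_af_a(a\cdot\mu)a$, with each $f_a$ continuous and non-increasing. This satisfies (2) with the routes as bundles, and $\Delta\le m^{m/2}$ by Hadamard's inequality.

Local bounds make some quotas infeasible, so such costs are not finite everywhere. They enter our model if a quota may be missed by a vector $d$ at the penalty $|d|^2/(2\tau)$. The demand becomes $y_j(\mu)-\tau\mu$, which only adds the coordinate vectors to $\mathcal D$.

If the original problem has a clearing price $\mu^*$, then (5) places the new optimum within error $(1+1/c)J\tau|\mu^*|$ of the old one. The round bounds do not depend on $\tau$, so the penalty can be made arbitrarily stiff at no cost in rounds.

### 5.3 Two unrestricted resources

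For $m\ge2$ the full semidefinite cone is not a finite type. In this case the obstacle remains even when the controller is told a small region that contains the optimum.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Consider problems with $m=J=2$ and smooth costs whose Hessian eigenvalues lie in an interval $[\alpha,\kappa\alpha]$, $\alpha>0$. Suppose the controller is given $\theta\ge\max\{Z_0,|y_1^*|,|y_2^*|\}$. Reaching error $\varepsilon_0\theta$ with probability $1/2$ on all these problems requires $\Omega(\log\kappa)$ rounds as $\kappa\to\infty$.*

*Proof.* For a method with $n$ rounds, apply Proposition 6 with $2n$ queries and $\rho=1/25$. Put $\theta=\sigma^{32n}$, $a=(1,\theta)$, $\tilde a=(-1,\theta)$ and $S=aa^T+\tilde a\tilde a^T=\operatorname{diag}(2,2\theta^2)$. Let $C=0$ and

$$y_1(\mu)=-S\mu,\qquad y_2(\mu)=-S\mu-2\psi(a\cdot\mu)a-2\tilde\psi(\tilde a\cdot\mu)\tilde a.$$

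These maps are gradients, with sensitivities between $S/2$ and $2S$. By conjugacy they are the demands of smooth costs with $\kappa\le4/\theta^2$. In the basis $a,\tilde a$, each round amounts to two queries with $b\in\{0,2\}$.

The optimum is $y_2^*=-y_1^*=(t^*-\tilde t^*,\ \theta(t^*+\tilde t^*))$, which has norm at most $\theta$. Also $Z_0=4\theta|\psi(0)|\le\theta$. An error of at most $\sigma^3\theta$ determines $t^*-\tilde t^*$ within $\sigma^{32n+3}$, and this has probability at most $1/4$. Take $\varepsilon_0=\sigma^3$. $\square$

Cutting planes reach this accuracy in $O(\log\kappa)$ rounds using quotas alone [7]. With two unrestricted resources, combining prices and quotas therefore improves the worst case by at most a constant factor.

## 6 Conclusions and future work

Among the classes defined by a closed convex cone of sensitivities with non-empty interior, the cost-independent convergence of the CDM extends exactly to the finite types. These are also the classes in which excess demand certifies the allocation error. For each of them, the logarithmic dependence on $1/\varepsilon$ obtained here is optimal.

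The results concern rounds of communication, and the method of Section 3 has constants that grow quickly with $m$. We do not know whether, for substitutes, a clearing price can be approximated in a number of rounds polynomial in $m$, $\log J$ and $\log(1/\varepsilon)$. We also have not shown that the term $\log\log J$ is necessary.

## Appendix

### Proof of Proposition 1

Each $\Gamma(v)$ is closed, and $v\cdot d>0$ for every non-zero $d\in\Gamma(v)$. For each of the finitely many non-zero cones, fix one unit vector $v$ that defines it. By compactness, $v\cdot d\ge c|d|$ on that cone for some $c>0$. Summing over the $d_i$ gives (a).

For (b), consider each non-empty family of these cones. If its intersection contains a non-zero vector, put one such vector in $\mathcal W$. Otherwise, the largest distance from a unit vector to the members of the family has a positive minimum over the sphere. Decrease $c$ below all these minima. The family in (b) must then be of the first kind, and its vector $w$ satisfies $w\cdot v_i>0$ for every $i$. $\square$

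### Proof of Proposition 2

Drop the index $j$. Put $y=y(\mu)$ and $D=|y-\hat y|$, and assume $D>0$. Let $s=\min\{r,D/2\}$ and $t=s/D\le1/2$. The point $o=(1-t)\hat y+ty$ is within $2r$ of $x$, so some quota $q$ is within $\eta r$ of $o$.

Both $\hat y-q$ and $y-q$ lie in $\Gamma(\lambda_q-\mu)$, by compatibility and by (4). Proposition 1(a) gives

$$\eta r\ge|(1-t)(\hat y-q)+t(y-q)|\ge ct\big(|\hat y-q|+|y-q|\big)\ge ctD=cs.$$

Since $\eta<c$, we have $s<r$. Hence $s=D/2$ and $D\le2\eta r/c$. $\square$

### Proof of Proposition 3

Suppose $|y_j^*-x|>\delta/c$. By (4), $y_j^*-y_j(\mu_w)\in\Gamma(\mu_w-\mu^*)$. The unit vector in the direction $y_j^*-x$ is therefore at distance less than $c$ from each of these cones. Proposition 1(b) gives $w'\in\mathcal W$ with $w'\cdot(\mu_w-\mu^*)>0$ for all $w$. The case $w=w'$ contradicts the hypothesis. $\square$

### Proof of Proposition 4

Let $h\ne0$ be the point of least norm in $\operatorname{conv}G$, and put $\nu=h/|h|$. Then $\nu\cdot g\ge|h|$ on $G$. The point $h$ is a convex combination of affinely independent $g_1,\dots,g_k\in G$ on the hyperplane $\nu\cdot g=|h|$. This hyperplane misses the origin, so the $g_i$ are linearly independent.

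The number $|h|$ is the distance from $0$ to their affine hull. In terms of volumes of parallelepipeds,

$$|h|=\frac{\operatorname{vol}_k(g_1,\dots,g_k)}{\operatorname{vol}_{k-1}(g_2-g_1,\dots,g_k-g_1)}\ge(2M)^{1-N},$$

because the square of the numerator is a positive integer. Thus $\nu\cdot g\ge(2M)^{-N}|g|$ on $G$. The triangle inequality extends this to the cone. $\square$

### Proof of Proposition 5

We use induction on $m$, the case $m=1$ being trivial. Inequality (3) passes to the closure, so assume that the cone $\mathcal K$ is closed. Its matrices of trace one form a compact set. It therefore suffices to find, for each such matrix $S_0$, a finite set of bundles that represents every $S\in\mathcal K$ near $S_0$.

*Positive definite matrices.* A positive definite matrix lies in the interior of a simplex of positive definite matrices. The eigenvectors of the vertices represent the whole simplex. This observation goes back to Motzkin and Wasow [17], and it settles the case $\ker S_0=\{0\}$.

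*Control of the off-diagonal block.* Otherwise, split $\mathbb R^m=U\oplus V$ orthogonally with $V=\ker S_0$, so that $0<\dim V<m$. Write

$$S_0=\begin{pmatrix}A_0&0\\0&0\end{pmatrix},\qquad S=\begin{pmatrix}A&B\\B^T&D\end{pmatrix}\in\mathcal K,$$

where $A_0$ is positive definite. For $v\in V$ and $t>0$, apply (3) to $S$, to $S'=S_0/t$ and to the vector $v_t=(-tA_0^{-1}Bv,\ v)$. As $t\to0$, we have $Sv_t\to(Bv,Dv)$ and $(S+S')v_t\to(0,Dv)$. Hence

$$|Sv|\le\chi|Dv|\qquad\text{for all }S\in\mathcal K,\ v\in V. \tag{8}$$

*The induction step.* Let $D$ and $D'$ be the lower blocks of $S,S'\in\mathcal K$. For $v\in V$, use (3) and then (8) for $S+S'$:

$$|Dv|\le|Sv|\le\chi|(S+S')v|\le\chi^2|(D+D')v|.$$

So the convex cone of lower blocks satisfies (3) with constant $\chi^2$. By induction, there is a fixed finite set of unit vectors $a\in V$ such that every lower block has the form $D=\sum_at_aaa^T$ with $t_a\ge0$.

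*Lifting the bundles.* By (8), $|Bv|\le\chi|Dv|$. Hence $B=XD$, where $X=BD^+$ has operator norm at most $\chi$ and $D^+$ is the pseudoinverse. Let $\mathcal E$ be the vertex set of the cube $[-\chi,\chi]^{\dim U}$ in $U$. Write each $Xa$ as a convex combination $\sum_{u\in\mathcal E}\theta_{a,u}u$. Then

$$\sum_{a,u}t_a\theta_{a,u}\binom ua\binom ua^{T}=\begin{pmatrix}F&B\\B^T&D\end{pmatrix},\qquad\|F\|\le m\chi^2\operatorname{tr}D.$$

The bundles $(u,a)$ do not depend on $S$. What remains of $S$ is the upper block $A-F$, which tends to $A_0$ as $S\to S_0$. By the positive definite case, one further finite set of vectors in $U$ represents it for all $S$ near $S_0$. $\square$

### Proof of Proposition 6

*Construction.* Fix a smooth $\varphi$ supported in $(-1,1)$, with $\varphi=1$ on $[-1/2,1/2]$ and $\int\varphi=0$. Put $h=\rho/\max|\varphi'|\le1/50$ and $\sigma=h/3$. For independent uniform signs $\omega_0,\dots,\omega_{16n+2}$, define

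$$t_k=\sum_{i<k}\omega_ih\sigma^i,\qquad I_k=[t_k-\sigma^k,\ t_k+\sigma^k],\qquad\psi_k(t)=-\sum_{i<k}\omega_ih\sigma^i\varphi\Big(\frac{t-t_i}{\sigma^i}\Big).$$

Let $\tilde\psi=\psi_{16n}$ and $\psi=\psi_{16n+3}$.

Each $I_{k+1}$ lies in the interior of the middle half of $I_k$. Hence $\psi_k=-t_k$ on $I_k$, and the summands have derivatives with disjoint supports. It follows that $|\psi_k'|\le\rho$ and that the root of $\psi_k$ is $t_k$. Part (a) follows by summing geometric series and noting that $0\notin I_1$.

*Information in one query.* Say that a query to $\psi$ *lands* in $I_k$ if the returned $t$ lies there. The map $t\mapsto t+b\psi(t)$ is increasing, and $\psi=-t_k$ at both ends of $I_k$. So the query lands in $I_k$ exactly when

$$|x-(1-b)t_k|\le\sigma^k. \tag{9}$$

This condition depends only on the first $k$ signs. If it fails, those signs determine the whole answer, because the later summands are supported in $I_k$ and have integral zero.

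The two values of $\omega_k$ give centers $(1-b)t_{k+1}$ at distance at least $h\sigma^k>2\sigma^{k+1}$. Hence a given query lands in $I_{k+1}$ for at most one of them.

*Counting exposed signs.* Fix the random choices of the method. To answer a query, expose further signs in order until (9) fails, with $k$ the number of signs exposed so far, or until none is left. The same signs suffice to answer that query for $\tilde\psi$.

Each newly exposed sign ends this process with probability at least $1/2$. Thus $n$ queries expose at most $2n$ signs in expectation. By Markov's inequality, they expose at most $16n$ signs with probability at least $7/8$.

This event, the answers obtained on it, and $\tilde\psi$ depend only on the first $16n$ signs. Given those signs, $t^*$ is uniform on eight values whose mutual distances are at least $h\sigma^{16n+2}=3\sigma^{16n+3}$. An estimate is within $\sigma^{16n+3}$ of at most one of them. The success probability is therefore at most $1/8+1/8$. $\square$

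### Proof of Proposition 7

*The matrices.* Scale an interior point $E$ of $\mathcal K$ so that $E+X\in\mathcal K$ for every symmetric $X$ with $\|X\|\le1$. Then $E\succeq I$. Put $\ell=\|E\|$ and $\rho=(3+2\ell)^{-2}$, and take $\sigma$ and $\psi$ from Proposition 6.

Rescale $v$ and the pair $S,S'$ so that $|v|=|(S+S')v|=1$. Then $|Sv|=H$. Define

$$S_1=2S+S'+E,\qquad S_2=S+2S'+E,\qquad T=S_1+S_2,\qquad u=Tv,\qquad\alpha=v\cdot Tv.$$

We have $\alpha\ge2$, $\ |u|\le3+2\ell$, and

$$|S_1v|\ge\max\{1,\ H-1-\ell\}\ge\frac{H}{2+\ell}.$$

Since $T/3\preceq S_2\preceq2T/3$ and $u\cdot T^{-1}u=\alpha$, the number $b=u\cdot S_2^{-1}u/\alpha$ lies in $[3/2,3]$.

*The problem.* Let $C=-u$ and $t(\mu)=u\cdot\mu/\alpha-1$. Define

$$g_1(\mu)=\tfrac12\mu\cdot S_1\mu,\qquad g_2(\mu)=\tfrac12\mu\cdot S_2\mu+\alpha\Psi(t(\mu)).$$

The Hessian of $g_2$ is $S_2+\psi'(t)uu^T/\alpha$, and the last term has norm at most $1/2$. Both Hessians therefore lie in $\mathcal K$, are bounded, and are at least $I/2$. The costs $p_j(y)=g_j^*(-y)$, where $g_j^*$ is the convex conjugate, are smooth and strongly convex. They define a problem of type $\mathcal K$ with demands

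$$y_1(\mu)=-S_1\mu,\qquad y_2(\mu)=-S_2\mu-\psi(t(\mu))\,u.$$

As $t(0)=-1$, we have $Z_0=|u|\le3+2\ell$. The clearing equation $T\mu+\psi(t)u=u$ gives $\mu=(1-\psi(t))v$, and hence $t+\psi(t)=0$. Therefore

$$y_1^*=-(1+t^*)S_1v. \tag{10}$$

*The reduction.* Reveal everything except $\psi$ to the controller. A price $\mu$ sent to participant 2 is answered by the query $(0,t(\mu))$. For a quota $q$, the returned price solves $S_2\lambda+\psi(t)u=-q$ with $t=t(\lambda)$. Taking the inner product with $S_2^{-1}u/\alpha$ yields

$$t+b\psi(t)=-1-u\cdot S_2^{-1}q/\alpha,$$

which is again one query. In both cases the answer determines $g_2$ and all its derivatives at the price concerned, and hence those of $p_2$ at the corresponding quota.

Thus $n$ rounds are simulated by $n$ queries. By (10), an allocation with error at most $\sigma^{16n+3}|S_1v|$ determines $t^*$ within $\sigma^{16n+3}$. By Proposition 6, this has probability at most $1/4$ on average over $\psi$, and therefore for some fixed $\psi$. The claim follows with

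$$\xi=\frac{\sigma^{19}}{(2+\ell)(3+2\ell)}.\qquad\square$$
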